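# Euler–Lagrange conditions with countably many jumps for a class of convex Mayer problems with analytic viability constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Çiçek and Mahmudov proved that an Euler–Lagrange inclusion with absolutely continuous adjoint functions is sufficient for optimality in convex Mayer problems with second order differential inclusions and viability constraints. This condition is not necessary. We prove that it becomes necessary and sufficient when the adjoint functions may jump on a closed countable set, and that they can be chosen real analytic elsewhere. For necessity we assume Slater-type conditions and viability constraints given by finitely many analytic convex inequalities. The mapping must have bounded nonempty values near the viability set and a closed convex subanalytic graph with polyhedral normal cones. No Legendre condition, linear independence of constraints or assumption on the contact set is used. Examples show that infinitely many jumps can be unavoidable and that the result fails for constraints of class $C^3$.

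**Key words:** Second order differential inclusions, Mayer problem, viability constraints, locally adjoint mapping, regularity of adjoint arcs, subanalytic sets

## 1. Introduction

Viability constraints make the adjoint variables of an optimal control problem irregular. Çiçek and Mahmudov [4, Theorem 5.1] studied a convex Mayer problem for a second order differential inclusion with constraints on position and velocity. They showed that a trajectory is optimal if absolutely continuous functions satisfy a pointwise Euler–Lagrange inclusion and a transversality condition. Mahmudov [11] gives related sufficient conditions for inclusions of higher order.

Necessary conditions are known in a larger class of adjoint arcs. Rockafellar [18] used arcs of bounded variation for convex problems with state constraints; see also Pennanen and Perkkiö [12]. Loewen and Rockafellar [9] and Vinter and Zheng [23] treat general differential inclusions. These results allow a singular continuous part in the adjoint arc, which neither a pointwise inclusion nor jump conditions can describe. The familiar rule without this part appears in the survey [8] as an informal theorem.

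The regularity results known to us need nondegeneracy or special structure. Hager [7] and Frankowska [5] treat constraints of first order under strict convexity or monotonicity assumptions. Bonnans and Hermant [3] allow any order, under the strengthened Legendre–Clebsch condition and linear independence of the active constraints. Pullan [15] and Shindin and Weiss [20] describe solutions of special continuous linear programs. Robbins [16] and Wang et al. [24] show that contacts with the boundary can accumulate even for linear dynamics.

We prove that, under assumptions (A1)–(A4) below, the conditions of [4] need only be supplemented by jumps on a closed countable set to characterize optimality. Sufficiency follows by the classical argument. The new assertion is the existence of an adjoint arc that is analytic outside such a set, and so has no singular continuous part. Adjoint arcs need not be unique here, and the proof has to select a suitable one.

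Several devices come from earlier work. Stratification and descent on dimension were used by Sussmann [21]. Boarotto and Sigalotti [2] derive new relations at accumulation points of switchings to prove countability for generic time-optimal problems without state constraints. The change of variables in Lemma 3.2 is Gamkrelidze's [14, Chapter 6]. Our use of the Borsuk–Ulam theorem is modelled on the proof of the Hobby–Rice theorem in [13].

Section 2 collects notation and quoted results. In Section 3 we compare solutions of monotone subanalytic systems with analytic solutions. In Section 4 we regularize solutions of linear measure inequalities without changing their end values. Section 5 contains the optimality conditions and two examples.

Let $F:\mathbb R^{2n}\rightrightarrows\mathbb R^n$ have convex graph. Let $M,N\subset\mathbb R^n$ be closed and convex, $Q\subset\mathbb R^{2n}$ convex, and $\varphi$ a proper convex function. The problem of [4] is

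$$\text{minimize }\ \varphi(x(b),x'(b)), \tag{1.1}$$
$$x''(t)\in F(x(t),x'(t))\quad\text{a.e. on }[a,b], \tag{1.2}$$
$$x(t)\in M,\quad x'(t)\in N\quad\text{on }[a,b], \tag{1.3}$$
$$x(a)=\alpha_0,\quad x'(a)=\beta_0,\quad (x(b),x'(b))\in Q, \tag{1.4}$$

over arcs with absolutely continuous derivative. Let $\mathcal R$ be the set of end points $(x(b),x'(b))$ of arcs satisfying (1.2), (1.3) and the initial conditions. For necessity we assume the following.

- **(A1)** $\operatorname{gph}F$ is closed and subanalytic, and its normal cone at every point is polyhedral.
- **(A2)** $F$ has bounded values and $M\times N\subset\operatorname{int}\operatorname{dom}F$.
- **(A3)** $M\times N=\{y: g_j(y)\le0,\ j=1,\dots,m\}$ with real analytic convex functions $g_j$ on $\mathbb R^{2n}$. Some arc $x^0$ satisfies (1.2), the initial conditions, and $g_j(x^0(t),x^{0\prime}(t))<0$ for all $j$ and $t\in[a,b]$.
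- **(A4)** $\operatorname{ri}\mathcal R\cap\operatorname{ri}Q\cap\operatorname{ri}\operatorname{dom}\varphi\ne\emptyset$.

The graph in (A1) may be curved. The assumption holds whenever the graph is defined by affine constraints and finitely many analytic convex inequalities, the latter being strict at some point of the graph. Assumption (A4) holds, for example, if $\varphi$ is finite and a feasible arc ends in $\operatorname{int}Q$.

## 2. Preliminaries

Our notation follows [4, 10]. For a point $\omega$ of a convex set $A$, let
$$K_A^*(\omega)=\{\omega^*:\langle\omega^*,\omega_1-\omega\rangle\ge0\ \text{for all }\omega_1\in A\}.$$
The locally adjoint mapping of $F$ is
$$F^*(v^*;(x,u,v))=\{(x^*,u^*):(x^*,u^*,-v^*)\in K^*_{\operatorname{gph}F}(x,u,v)\},$$
and $F_{Arg}(x,u;v^*)$ is the set of maximizers of $\langle v^*,\cdot\rangle$ on $F(x,u)$.

For a function of bounded variation (BV) we write $dy=\dot y\,dt+d^sy$, where $d^sy$ is singular. On a compact interval, $dy$ includes the one-sided jumps at the ends. Values at interior jumps are ignored. A BV function is called *piecewise analytic* if it is real analytic outside a closed countable set.

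**Lemma 2.1** *Let $\mathcal Y$ be a closed bounded set of BV functions on a compact interval, and let $y\in\mathcal Y$. Suppose that all but countably many times have an open neighbourhood $U$ with this property: on each compact interval $J\subset U$ whose ends are continuity points of $y$, there is a piecewise analytic $y_J$ with the same end values as $y$. Suppose also that substituting finitely many $y_J$ with nonoverlapping domains into $y$ always gives an element of $\mathcal Y$. Then $\mathcal Y$ contains a piecewise analytic function.*

**Proof** The union of the sets $U$ has closed countable complement. Divide this union into a locally finite family of nonoverlapping intervals $J$ as above. The family splits into two families of disjoint intervals, so boundedness of $\mathcal Y$ gives $\sum_J\operatorname{Var}y_J<\infty$. The successive substitutions therefore converge in BV to an element of $\mathcal Y$. Its exceptional set is countable, and it is closed by local finiteness. □

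After countably many points are removed from an uncountable set $Z\subset\mathbb R$, every remaining point is a two-sided condensation point: each of its one-sided neighbourhoods meets $Z$ in an uncountable set. We make this removal without further comment. An open interval is *large* if it contains uncountably many points of the set $Z$ under discussion.

*Definable* means globally subanalytic. We use the following standard facts [22].

- Compact subanalytic sets are definable, as are the restrictions to them of maps analytic in a neighbourhood.
- Definability is preserved by first order formulas, and definable families of nonempty sets have definable selections.
- Finitely many definable sets and maps admit a compatible finite cylindrical decomposition into analytic cells on which the maps are analytic.

We also use a special case of the Euler–Lagrange condition of Vinter and Zheng [23].

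**Proposition 2.2** *Let $\mathcal F$ have closed convex graph, and let it be Lipschitz with nonempty compact values near an arc $y$. Let $h$ be finite and convex. Suppose that $y$ minimizes $\langle c,y(b)\rangle$ subject to $\dot y\in\mathcal F(y)$, $h(y)\le0$ and a fixed initial value. Then there are a number $\lambda_0\ge0$, a measure $d\mu\ge0$ supported on $\{t:h(y(t))=0\}$ and a BV function $z$, not all zero, such that $z(b)=\lambda_0c$ and*
$$dz=\zeta\,dt-\vartheta\,d\mu,\qquad(\zeta,z)\in K^*_{\operatorname{gph}\mathcal F}(y,\dot y)\ \text{ a.e.},\qquad\vartheta\in\partial h(y)\ \ d\mu\text{-a.e.}$$

## 3. Comparison with analytic solutions

**Definition 3.1** A *system* on a compact interval $I$ consists of a compact definable set $\Gamma\subset I\times\mathbb R^d\times\mathbb R^d$ with convex fibres $\Gamma(t,w)$, and finitely many functions $g_j(t,w)\in\mathbb R$ and $k_j(t,w)\in\mathbb R^d$, analytic near $I\times\mathbb R^d$. The $k_j$ may depend only on $t$ and on those coordinates of $w$ in which all the $k_j$ vanish identically.

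A *solution* on a subinterval is a BV function $w$ with
$$dw=\gamma\,dt+\sum_jk_j(t,w)\,d\mu_j,\qquad\gamma(t)\in\Gamma(t,w(t))\ \text{ a.e.} \tag{3.1}$$
Here each $\mu_j$ is bounded and nondecreasing, and $g_j(t,w(t))=0$ at every continuity point of $w$ in $\operatorname{supp}d\mu_j$. The solution is *analytic* if $w$ and the $\mu_j$ are analytic.

**Lemma 3.2** *Let $w$ be a solution and $Z$ an uncountable subset of its domain. There are an open interval $J$, an open ball $\mathbb B\subset\mathbb R^k$ with $k\ge0$, a map $(t,\eta)\mapsto w_\eta(t)$ analytic near the closure of $J\times\mathbb B$, an uncountable set $Z'\subset Z\cap J$ of continuity points of $w$, and a continuous map $\eta:Z'\to\mathbb B$, such that:*

*(a) each $w_\eta$ is an analytic solution on $J$;*

*(b) $w(t)=w_{\eta(t)}(t)$ for $t\in Z'$;*

*(c) a definable subset of $J\times\mathbb B$ with empty interior contains $(t,\eta(t))$ for only countably many $t\in Z'$.*

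**Proof** Put $p=w-\sum_j\mu_jk_j(t,w)$. The coordinates on which the $k_j$ depend are Lipschitz in $t$ and are the same for $p$ and $w$. Hence $w=p+\sum_j\mu_jk_j(t,p)$, the function $p$ is Lipschitz, and (3.1) becomes
$$\dot p\in\tilde\Gamma(t,p,\mu):=\Big\{\gamma-\sum_j\mu_j(\partial_tk_j+\partial_wk_j\,\gamma):\gamma\in\Gamma(t,w)\Big\}.$$
With $\mu$ restricted to a large closed box, $\tilde\Gamma$ has compact definable graph and convex values. Put $W(t)=(t,p(t),\mu(t))$ and remove the discontinuities of $W$ from $Z$.

Choose an embedded analytic submanifold $V$ of least dimension such that $Z_V=\{t\in Z:W(t)\in V\}$ is uncountable. To *shrink* $V$ means to pass to a relatively open subset for which $Z_V$ is still uncountable. After shrinking, $V$ is bounded and definable. By minimality, a definable subset of smaller dimension contains $W(t)$ for only countably many $t\in Z$. We may therefore shrink $V$ so that:

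- each $g_j$ vanishes on $V$ either identically or nowhere;
- each projection that omits some of the coordinates $\mu_j$ has constant rank on $V$.

Let $S$ be the set of $j$ with $g_j\equiv0$ on $V$, and let $\mathbb R^S_+$ be the cone of nonnegative vectors supported in $S$.

We claim that for $t\in Z_V$ the tangent space $T$ of $V$ at $W(t)$ meets
$$\{1\}\times\tilde\Gamma(W(t))\times\mathbb R^S_+.$$
The set $\tilde\Gamma(W(t))$ is nonempty by compactness. If the claim fails, we can strictly separate the compact convex set $\{1\}\times\tilde\Gamma(W(t))\times\{0\}$ from the polyhedral cone $T-(\{0\}\times\{0\}\times\mathbb R_+^S)$. This gives a linear form $\ell$ that is positive on the first set and vanishes on $T$. Its coefficients $\ell_j$ at $\mu_j$ are nonnegative for $j\in S$.

Let $\pi$ omit the $\mu_j$ with $\ell_j=0$. Put $\Delta=W(\tau)-W(t)$, where $\tau\downarrow t$ in $Z_V$. By constant rank, $\pi$ maps a neighbourhood of $W(t)$ in $V$ onto a manifold with tangent space $\pi T$. Thus $\ell(\Delta)=o(|\pi\Delta|)$.

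On the other hand, $\mu_j$ is constant near $t$ for $j\notin S$. Upper semicontinuity of $\tilde\Gamma$ and the Lipschitz property of $p$ give constants $\kappa,\kappa'>0$ with
$$\ell(\Delta)\ge\kappa(\tau-t)+\sum_{j\in S}\ell_j(\mu_j(\tau)-\mu_j(t))\ge\kappa'|\pi\Delta|.$$
This contradiction proves the claim.

The points of $V$ at which such a tangent vector exists form a definable set containing $W(Z_V)$. After a definable selection and further shrinking, we obtain an analytic field of such vectors on $V$. Its integral curves give analytic solutions. Its time component is $1$, so its flow defines analytic coordinates $(t,\eta)$ near a point of $W(Z_V)$. A small box in these coordinates satisfies (a) and (b), and (c) follows from minimality. □

**Theorem 3.3** *Let $w$ be a solution and $q$ a quadratic form on $\mathbb R^d$. Assume that*
$$q(w_1-w_2)\ \text{ is nonincreasing in }t \tag{3.2}$$
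*whenever $w_2$ is an analytic solution and $w_1$ is either $w$ or an analytic solution. Let $Z$ be an uncountable set of times and $\Omega\supset w(Z)$ an open set. Then on some large interval there is an analytic solution $\bar w$ with values in $\Omega$ such that $q(w-\bar w)$ is constant.*

**Proof** Apply Lemma 3.2, and reduce the box so that all $w_\eta(t)$ lie in $\Omega$. The function
$$\theta(t,\xi,\eta)=q(w_\xi(t)-w_\eta(t))$$
is definable, symmetric in $\xi$ and $\eta$, zero for $\xi=\eta$, and nonincreasing in $t$. Introduce the definable relation
$$(s,\xi)\prec(t,\xi')\iff s<t\ \text{ and }\ \theta(t,\xi',\eta)<\theta(s,\xi,\eta)\ \text{ for all }\eta\in\mathbb B.$$

Suppose that the conclusion is false. Then (3.2) gives $(s,\eta(s))\prec(t,\eta(t))$ for all $s<t$ in $Z'$. Indeed, equality for some $\eta$ would make $q(w-w_\eta)$ constant on the large interval $(s,t)$.

Hence the definable set of points having arbitrarily close $\prec$-successors contains every $(t,\eta(t))$. By Lemma 3.2(c), it has nonempty interior $O$. Choose a definable map $\Xi$ with
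$$P\prec\Xi(P,\varepsilon),\qquad|\Xi(P,\varepsilon)-P|<\varepsilon\qquad(P\in O,\ \varepsilon>0).$$
By cylindrical decomposition, $\Xi$ is continuous on $O'\times(0,\varepsilon_0)$ for some open box $O'=J'\times\mathbb B'$ and some $\varepsilon_0>0$. Setting $\Xi(P,0)=P$ extends it continuously.

Fix $s_0<\dots<s_{k+1}$ in $J'$ and a small $\varepsilon>0$. For $x=(x_0,\dots,x_k)$ in the unit sphere $S^k$, let $\xi_0(x)$ be the centre of $\mathbb B'$. Let $\xi_{i+1}(x)$ be the $\mathbb B$-component of
$$\Xi\big((s_i,\xi_i(x)),\ \varepsilon\max(x_i,0)\big).$$
We take $\varepsilon$ so small that these points stay in $\mathbb B'$ and $\varepsilon<s_{i+1}-s_i$ for all $i$.

The map $\xi_{k+1}:S^k\to\mathbb R^k$ is continuous. By the Borsuk–Ulam theorem, $\xi_{k+1}(x)=\xi_{k+1}(-x)$ for some $x$. Put $\theta_i=\theta(s_i,\xi_i(x),\xi_i(-x))$. At step $i$ at most one of the two sequences is moved. Therefore $\theta_{i+1}\le\theta_i$, with strict inequality if $x_i\ne0$. Some $x_i$ is nonzero, yet $\theta_0=\theta_{k+1}=0$. This is a contradiction. □

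## 4. Linear inequalities for functions of bounded variation

On a compact interval, consider finitely many inequalities between measures,
$$\lambda[y]:=E_1(t)\,dy+(E_0(t)y+e(t))\,dt\ge0, \tag{4.1}$$
with coefficients analytic in a neighbourhood of the interval.

Finitely many analytic functions and their derivatives generate over $\mathbb Q$ a countable field $\Bbbk$ of meromorphic functions. A time is *generic* if it is neither a zero nor a pole of a nonzero element of $\Bbbk$. Only countably many times are not generic.

Let $C(t)\subset\mathbb R^d\times\mathbb R^d$ be defined by finitely many homogeneous linear inequalities with analytic coefficients, and put
$$C^\dagger(t)=\{(z,z'):\langle z',y\rangle+\langle z,y'\rangle\ge0\ \text{ for all }(y,y')\in C(t)\}.$$
A *$C$-arc* is a BV function with $(y,\dot y)\in C(t)$ a.e. and $(0,d^sy/|d^sy|)\in C(t)$ for $|d^sy|$-almost all $t$. We define $C^\dagger$-arcs in the same way.

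**Lemma 4.1** *Every generic time has a neighbourhood on whose compact subintervals the following holds. Let $y$ be a $C$-arc that is continuous at the ends, and let $z$ be a $C^\dagger$-arc.*

*(a) The product $\langle z,y\rangle$ is nondecreasing.*

*(b) If it is constant, then $w=(z,y)$ solves a system in the sense of Definition 3.1. Every analytic solution of that system consists of a $C^\dagger$-arc and a $C$-arc with constant product, and (3.2) holds for $q(z,y)=\langle z,y\rangle$.*

**Proof** Fourier–Motzkin elimination uses finitely many arithmetic operations and sign tests, and the tests have constant outcomes near a generic time. Thus, on a compact neighbourhood, $C^\dagger(t)$ is also defined by inequalities with analytic coefficients. The cones $\{v:(0,v)\in C(t)\}$ and $\{v:(0,v)\in C^\dagger(t)\}$ have analytic generators $k_j(t)$ and $l_i(t)$. All submatrices of the matrices involved have constant rank.

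A nonempty polyhedron is the sum of its recession cone and the convex hull of points chosen one from each minimal face [19, Chapter 8]. For $\{v:(y,v)\in C(t)\}$, choose the points of least norm. By constancy of the ranks they are $O(|y|)$, uniformly in $t$. Likewise, by Carathéodory's theorem, a recession vector $v$ is a nonnegative combination of the $k_j$ with coefficients $O(|v|)$. Measurable selection now gives
$$dy=\gamma_y\,dt+\sum_jk_j\,d\mu_j,\qquad dz=\gamma_z\,dt+\sum_il_i\,d\tilde\mu_i.$$
Here $\gamma_y,\gamma_z$ are bounded, $(y,\gamma_y)\in C(t)$ and $(z,\gamma_z)\in C^\dagger(t)$ a.e., and the measures are finite and nonnegative. By the product rule,
$$d\langle z,y\rangle=(\langle\gamma_z,y\rangle+\langle z,\gamma_y\rangle)\,dt+\sum_j\langle z(t-),k_j\rangle\,d\mu_j+\sum_i\langle l_i,y(t+)\rangle\,d\tilde\mu_i. \tag{4.2}$$
The inequalities $\langle z,k_j\rangle\ge0$ and $\langle l_i,y\rangle\ge0$ hold a.e. and pass to one-sided limits. Every term of (4.2) is therefore nonnegative, which proves (a).

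In case (b), every term vanishes. Define $\Gamma$ by
$$(y,\gamma_y)\in C(t),\qquad(z,\gamma_z)\in C^\dagger(t),\qquad\langle\gamma_z,y\rangle+\langle z,\gamma_y\rangle=0,$$
together with a large bound on $|w|$ and $|\gamma|$. Use the vectors $(0,k_j)$ and $(l_i,0)$, with the respective functions $\langle z,k_j\rangle$ and $\langle l_i,y\rangle$. Then $w$ is a solution, and (4.2) shows that analytic solutions have constant product. Finally, (3.2) follows from (a) and
$$q(w_1-w_2)=q(w_1)+q(w_2)-\langle z_1,y_2\rangle-\langle z_2,y_1\rangle. \tag{4.3}$$
□

**Lemma 4.2** *Let $y$ solve (4.1) and let $Z$ be uncountable. On some large interval $J$ we can write $y=T(t)\xi+y_*(t)$, with $T,y_*$ analytic, $T(t)$ injective and $\xi$ of bounded variation, and split the indices into $S_0$ and $S_1$, so that:*

*(a) no relation $\langle c(t),\xi(t)\rangle=c_0(t)$ with $c,c_0$ analytic and $c\not\equiv0$ holds on a large subinterval;*

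*(b) $\lambda_j[y]=0$ on $J$ for $j\in S_0$, while for $j\in S_1$ this measure does not vanish on any large subinterval;*

*(c) the equations $\lambda_j[Tu+y_*]=0$, $j\in S_0$, are equivalent to*
$$du=(Au+f)\,dt+B\,d\nu, \tag{4.4}$$
*where $A,B,f$ are analytic and $\nu$ consists of some coordinates of $u$. This system is controllable on every subinterval.*

**Proof** Among all such representations on large intervals, choose one with $\dim\xi$ least. A relation as in (a) would let us eliminate a coordinate of $\xi$ on a large subinterval, so (a) holds. Pass to a large subinterval on which as many $\lambda_j[y]$ as possible vanish. This gives (b).

Shrink the interval again so that the coefficient matrix of $du$ in the equations indexed by $S_0$ has constant rank and a nonvanishing minor of that order. Solving the corresponding equations gives (4.4). The remaining equations then contain no $du$ and are satisfied by $\xi$, so they are trivial by (a).

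If (4.4) were not controllable on a subinterval, some nonzero solution of $c'=-A^{\top}c$ would satisfy $B^{\top}c=0$ there. By analyticity this would hold on $J$. Then $\langle c,\xi\rangle$ would be analytic, contrary to (a). □

We work in these coordinates and write $\lambda[u]$ for $\lambda[Tu+y_*]$. Along (4.4), the inequalities indexed by $S_1$ take the form
$$\lambda^1[u]=(H_0u+e^1)\,dt+H_1\,d\nu\ge0.$$
A *trajectory* is a $C^1$ solution of (4.4), with control $v=\dot\nu$. For a trajectory we identify $\lambda^1[u]$ with its density.

Put $\hat u=(u,1)$. Let $C(t)$ be the cone obtained by homogenizing (4.4) and $\lambda^1\ge0$, the added coordinate having velocity zero. We reduce $J$ so that Lemma 4.1 applies to $C$.

**Lemma 4.3** *Suppose that $\dim\xi>0$. There are continuity points $s<t$ of $\xi$, with $(s,t)$ large, and trajectories $u^\pm$ on $[s,t]$ such that $u^+(s)=\xi(s)$, $u^-(t)=\xi(t)$, and all components of $\lambda^1[u^\pm]$ are positive on $(s,t)$.*

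**Proof** Apply Lemmas 4.1(b) and 3.2 to $(0,\hat\xi)$. By Lemma 3.2(c) and analyticity, the added coordinate equals $1$ on the whole resulting family. We obtain analytic trajectories $\xi_\eta$ with $\lambda^1[\xi_\eta]\ge0$ and $\xi_{\eta(t)}(t)=\xi(t)$ for $t\in Z'$.

Let $S_2$ consist of the $j\in S_1$ for which $\lambda_j[\xi_\eta](t)$ vanishes identically in $(t,\eta)$. Choose a generic $t_0\in Z'$ such that the other components of $\lambda^1$ are positive at $(t_0,\eta(t_0))$.

Let $P_j$ be the linear part of $\lambda_j$. It is a row of differential operators in $\Bbbk[D]$, where $D=d/dt$ and $\Bbbk$ is generated by the present coefficients. Call an operator positive if its leading coefficient is positive at $t_0$. This orders the Ore domain $\Bbbk[D]$, and the order extends to its skew field of fractions [6, Chapter VI].

Motzkin's theorem of the alternative holds over ordered skew fields [1], since its proof by elimination does not use commutativity. Clearing positive denominators, we obtain one of two statements over $\Bbbk[D]$.

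1. There is a column $\Phi$ with $P_j\Phi=0$ for $j\in S_0$ and $P_j\Phi>0$ for $j\in S_2$.
2. There are $\Psi_j$ with $\sum_{j\in S_0\cup S_2}\Psi_jP_j=0$, where those indexed by $S_2$ are nonnegative and not all zero.

Let the integer $L$ exceed the orders of all these operators by at least three.

Suppose that the second statement holds. Apply it to the function equal to $0$ before $t_0$ and to $\xi-\xi_{\eta(t_0)}$ after $t_0$. This function is continuous at $t_0$. Testing against $r\mapsto(t-r)_+^L$ gives
$$\sum_{j\in S_2}\int_{(t_0,t)}\Psi_j^*\big[(t-r)^L\big]\,\lambda_j[\xi](dr)=0,$$
where $\Psi_j^*$ is the formal adjoint. If $\Psi_j>0$ has order $i$, the integrand is $(t-r)^{L-i}$ times a positive function, provided $t$ is close to $t_0$. Hence $\lambda_j[\xi]=0$ on the large interval $(t_0,t)$. This contradicts Lemma 4.2(b).

So the first statement holds. For $s<t$ in $Z'$ close to $t_0$, put
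$$u^+(r)=\xi_{\eta(s)}(r)+\Phi\big[(r-s)^L\big].$$
This is a trajectory starting at $\xi(s)$. For $j\in S_2$, the leading term of $P_j\Phi[(r-s)^L]$ makes $\lambda_j[u^+]$ positive on $(s,t]$. For $j\in S_1\setminus S_2$, a quantity bounded away from zero is changed by $O(r-s)$, and so stays positive. The same argument at $t_0$ with time reversed gives $u^-$. □

**Proposition 4.4** *Let $y$ solve (4.1) and let $Z$ be uncountable. There are a solution $u$ with the same end values, a point of $Z$ and a number $\kappa>0$ such that, near this point, each index $j$ satisfies $\lambda_j[y]=0$ or $\lambda_j[u]\ge\kappa\,dt$.*

**Proof** Apply Lemma 4.2. If $S_1=\emptyset$, or if $\dim\xi=0$ so that $y$ is analytic on $J$, we can take $u=y$. Otherwise apply Lemma 4.3. Choose continuity points $s_1<t_1$ in $(s,t)$ with $(s_1,t_1)$ large, and form the segments
$$R^+=[\xi(s_1),u^+(s_1)],\qquad R^-=[\xi(t_1),u^-(t_1)].$$
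Let $\mathcal U$ be the set of trajectories on $[s_1,t_1]$ that start in $R^+$ and end in $R^-$. By controllability, every such pair of end values occurs.

It suffices to find $u\in\mathcal U$ with $\lambda^1[u]>0$ on $[s_1,t_1]$. We can then continue it by convex combinations of $\xi$ and $u^\pm$ on $[s,s_1]$ and $[t_1,t]$, and by the original solution elsewhere.

Suppose that no such $u$ exists. Separate $\lambda^1[\mathcal U]$ from the open cone of positive continuous functions. We obtain a nonzero vector measure $\sigma\ge0$ on $[s_1,t_1]$ with
$$\Lambda(u):=\int\langle\lambda^1[u],d\sigma\rangle\le0\qquad(u\in\mathcal U).$$
An affine function bounded above on an affine space is constant. Therefore $\Lambda$ depends only on the end values of a trajectory:
$$\Lambda(u)=\langle c_1,u(t_1)\rangle-\langle c_0,u(s_1)\rangle+\text{const}.$$

Define $\hat z=(z,z_0)$ by
$$dz=-A^{\top}z\,dt+H_0^{\top}d\sigma,\qquad z(t_1)=c_1,\qquad dz_0=\langle e^1,d\sigma\rangle-\langle z,f\rangle\,dt.$$
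For a solution of $\dot u=Au+Bv$ with $u(s_1)=0$, integration by parts gives
$$\langle c_1,u(t_1)\rangle=\int\langle H_0u,d\sigma\rangle+\int\langle B^{\top}z,v\rangle\,dt.$$
Comparison with the linear part of $\Lambda$, for all continuous $v$, yields $H_1^{\top}d\sigma=B^{\top}z\,dt$. These identities show that $\hat z$ is a $C^\dagger$-arc. They also show that $h_u=\langle\hat z,\hat u\rangle$ satisfies
$$dh_u=\langle\lambda^1[u],d\sigma\rangle \tag{4.5}$$
for every trajectory $u$. Consequently
$$\langle\hat z(t_1),\hat p^-\rangle\le\langle\hat z(s_1),\hat p^+\rangle\qquad(p^\pm\in R^\pm). \tag{4.6}$$

By Lemma 4.1(a), $h_\xi$ is nondecreasing, and by (4.6) it is constant. Choose the free constant in $z_0$ so that $h_\xi=0$. Then (4.6) gives $h_{u^+}(s_1)\ge0\ge h_{u^-}(t_1)$.

Let $r\in(s_1,t_1)$ be a continuity point of $\xi$ that is not an atom of $\sigma$. If $z(r)=0$, then $h_{u^\pm}(r)=h_\xi(r)=0$. Integrate (4.5) for $u^+$ over $[s_1,r]$ and for $u^-$ over $[r,t_1]$. Since $\lambda^1[u^\pm]>0$, this forces $\sigma=0$. Hence $z(r)\ne0$ for all but countably many $r$.

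Apply Lemma 4.1(b) and Theorem 3.3 to $(\hat z,\hat\xi)$, with $\Omega$ given by $z\ne0$. By (4.3), both nondecreasing cross products are constant on a large interval. Thus $\langle\bar z,\xi\rangle+\bar z_0$ is constant there, with $\bar z,\bar z_0$ analytic and $\bar z\ne0$. This contradicts Lemma 4.2(a). □

**Theorem 4.5** *Suppose that the set $\mathcal Y$ of solutions of (4.1) with prescribed end values is nonempty and bounded in BV. Then it contains a piecewise analytic function.*

**Proof** The set $\mathcal Y$ is closed and convex, so it contains countable convex combinations of its elements. For each $j$ and each open interval with rational ends, select an element of $\mathcal Y$ whose $\lambda_j$ is nonzero there, if one exists. Let $y$ be a combination, with positive weights, of these elements and one arbitrary element. Whenever $\lambda_j[y]$ vanishes on an open interval, so does $\lambda_j[u]$ for every $u\in\mathcal Y$.

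Call a time *regular* if the conclusion of Proposition 4.4 holds near it for some $u\in\mathcal Y$. By that proposition, only countably many times are not regular. Cover the regular times by countably many of these neighbourhoods, and combine the corresponding $u$ with positive weights. We obtain $y_1\in\mathcal Y$ such that, near each regular time, each $\lambda_j[y_1]$ is either zero or at least a positive multiple of $dt$.

We verify the local hypothesis of Lemma 2.1 for $y_1$. Suppose that it fails on an uncountable set $Z$. We may assume that $Z$ consists of regular continuity points of $y_1$. Apply Lemma 4.2 to $y_1$ and take a condensation point $t_0\in Z\cap J$. Then $\lambda^1[\xi]\ge\kappa\,dt$ componentwise near $t_0$.

Choose an interval $U\ni t_0$ with $\delta=|U|+|d\nu|(U)$ small, and let $[s,t]\subset U$ have continuity points as ends. Let $\rho_h\le1/h$ be a continuous probability density supported in $[-h,h]$. For small $h$, let $u_h$ be the trajectory with $u_h(s)=\xi(s)$ and control $v_h=\rho_h*d\nu$.

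Both $u_h$ and $\xi$ stay within $O(\delta)$ of $\xi(t_0)$. Since $H_1$ is Lipschitz, $H_1v_h-\rho_h*(H_1d\nu)=O(\delta)$. The constants do not depend on $s$, $t$ or $h$. For sufficiently small $\delta$, therefore,
$$\lambda^1[u_h]\ge\rho_h*\lambda^1[\xi]-O(\delta)\ge\kappa/2\qquad\text{on }[s,t].$$

By variation of constants, $u_h(t)\to\xi(t)$ as $h\to0$. Approximate $v_h$ uniformly by a polynomial. By controllability, the end point map is onto already on a fixed finite-dimensional space of polynomial controls, so a small polynomial correction removes the remaining end point error. The result is an analytic solution on $[s,t]$ with the required end values. This contradicts $t_0\in Z$, and Lemma 2.1 completes the proof. □

## 5. Main results

Put $y=(x,x')$, $X=M\times N$, $\mathcal F(x,u)=\{u\}\times F(x,u)$ and $G=\operatorname{gph}\mathcal F\cap(X\times\mathbb R^{2n})$. An absolutely continuous $y$ on an interval is *admissible* if $(y,\dot y)\in G$ a.e. A BV function $z$ is *adjoint to* $y$ if
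$$(\dot z,z)\in K_G^*(y,\dot y)\ \text{ a.e.},\qquad\frac{d^sz}{|d^sz|}\in K_X^*(y)\quad|d^sz|\text{-a.e.}$$

**Lemma 5.1** *Let $y,\bar y$ be admissible and let $z$ be adjoint to $y$. Then $\langle z,\bar y-y\rangle$ is nondecreasing. It is constant if and only if $z$ is also adjoint to $\bar y$.*

**Proof** Its differential is
$$\langle(\dot z,z),(\bar y,\dot{\bar y})-(y,\dot y)\rangle\,dt+\langle d^sz,\bar y-y\rangle,$$
and both terms are nonnegative. They vanish exactly when $(\bar y,\dot{\bar y})$ and $\bar y$ also minimize the corresponding linear forms on $G$ and $X$. □

**Theorem 5.2** *Let $\tilde x$ be feasible for the convex problem (1.1)–(1.4). Consider a closed countable set $\Sigma\subset[a,b]$ containing $a$ and $b$, and functions $x^*,v^*$ on $[a,b]\setminus\Sigma$. Require that $x^*,x^{*\prime},v^*$ be locally absolutely continuous, that $z=(x^{*\prime}+v^*,-x^*)$ have bounded variation, and that*

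*(i)* $\big(x^{*\prime\prime}+v^{*\prime},v^*\big)\in F^*\big(x^*;(\tilde x,\tilde x',\tilde x'')\big)+K_M^*(\tilde x)\times K_N^*(\tilde x')$ *a.e.;*

*(ii)* $z(b-)\in\partial\varphi(\tilde x(b),\tilde x'(b))-K_Q^*(\tilde x(b),\tilde x'(b))-K_M^*(\tilde x(b))\times K_N^*(\tilde x'(b))$;

*(iii)* $\tilde x''\in F_{Arg}(\tilde x,\tilde x';x^*)$ *a.e.;*

*(iv)* $z(t+)-z(t-)\in K_M^*(\tilde x(t))\times K_N^*(\tilde x'(t))$ *for $t\in\Sigma\cap(a,b)$.*

*If such $\Sigma,x^*,v^*$ exist, then $\tilde x$ is optimal. Conversely, if (A1)–(A4) hold and $\tilde x$ is optimal, then they exist, with $x^*$ and $v^*$ real analytic on $[a,b]\setminus\Sigma$.*

The conditions of [4, Theorem 5.1] are the case $\Sigma=\{a,b\}$, with the last term of (ii) omitted.

**Proof** Write $\tilde y=(\tilde x,\tilde x')$. By the definition of $\mathcal F$,
$$(\zeta_1,\zeta_2,z_1,z_2)\in K^*_{\operatorname{gph}\mathcal F}\iff(\zeta_1,\zeta_2+z_1,z_2)\in K^*_{\operatorname{gph}F}$$
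at corresponding points. Hence (i) is equivalent to
$$(\dot z,z)\in K^*_{\operatorname{gph}\mathcal F}(\tilde y,\dot{\tilde y})+K_X^*(\tilde y)\times\{0\}, \tag{5.1}$$
and it implies (iii).

*Sufficiency.* Extend $z$ to $a$ and $b$ by one-sided limits. The measure $d^sz$ is carried by $\Sigma$ and so consists of the jumps. By (5.1) and (iv), $z$ is adjoint to $\tilde y$. For any feasible $y$, Lemma 5.1 gives $\langle z(b-),y(b)-\tilde y(b)\rangle\ge0$. Together with (ii), this gives $\varphi(y(b))\ge\varphi(\tilde y(b))$.

*Necessity, Step 1: a bounded set of adjoint arcs.* By (A1) and (A2), the convex mapping $\mathcal F$ is locally Lipschitz near $X$. Thus $(\zeta,z)\in K^*_{\operatorname{gph}\mathcal F}(y,v)$ implies $|\zeta|\le L|z|$, uniformly for $y$ in a compact subset of $X$. Convex calculus [17, Section 23], with (A2) and (A3), gives
$$K_G^*=K^*_{\operatorname{gph}\mathcal F}+K_X^*\times\{0\},\qquad K_X^*(y)=\operatorname{cone}\{-\nabla g_j(y):g_j(y)=0\}. \tag{5.2}$$

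Put $y^0=(x^0,x^{0\prime})$. There is $\kappa>0$ such that $\langle-\nabla g_j(\tilde y),y^0-\tilde y\rangle\ge\kappa$ whenever $g_j(\tilde y)=0$. By measurable selection, every $z$ adjoint to $\tilde y$ therefore has a representation
$$dz=\zeta\,dt-\sum_j\nabla g_j(\tilde y)\,d\mu_j,\qquad(\zeta,z)\in K^*_{\operatorname{gph}\mathcal F}(\tilde y,\dot{\tilde y})\ \text{ a.e.}, \tag{5.3}$$
with finite measures $d\mu_j\ge0$ supported where $g_j(\tilde y)=0$. Integrating $d\langle z,y^0-\tilde y\rangle\ge\kappa\sum_jd\mu_j$ and applying Gronwall's inequality, we find
$$\|z\|_{BV}+\sum_j\|d\mu_j\|\le\text{const}\cdot|z(b)|. \tag{5.4}$$

By (A4) and the subdifferential sum rule, there is $c\in\partial\varphi(\tilde y(b))-K_Q^*(\tilde y(b))$ such that $\tilde y(b)$ minimizes $\langle c,\cdot\rangle$ on $\mathcal R$. Apply Proposition 2.2 with $h=\max_jg_j$, or $h=-1$ if $m=0$. Estimate (5.4) excludes $\lambda_0=0$.

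Hence the set $\mathcal A$ of functions adjoint to $\tilde y$ with value $c$ at $b$ is nonempty. It is closed in BV and bounded by (5.4). Fix $z\in\mathcal A$.

*Step 2: near all but countably many times, $z$ is adjoint to an analytic admissible arc.* Define a system in the variable $w=(z,y)$ as follows. For $w$ in a large closed ball, let
$$\Gamma(t,w)=\{(\zeta,v):(y,v)\in G,\ (\zeta,z)\in K^*_{\operatorname{gph}\mathcal F}(y,v)\}.$$
Use the functions $g_j(y)$ and the vectors $k_j=(-\nabla g_j(y),0)$.

The set $\Gamma$ is compact by Step 1. It is definable because normal cones are determined locally. Its fibres are convex: if $(\zeta_1,v_1)$ and $(\zeta_2,v_2)$ lie in one fibre, then $\langle z,v_1\rangle=\langle z,v_2\rangle$, so both $(\zeta_i,z)$ belong to $K^*_{\operatorname{gph}\mathcal F}(y,v)$ for every $v\in[v_1,v_2]$.

By (5.3), $(z,\tilde y)$ is a solution. Every analytic solution consists of an admissible arc and a function adjoint to it. Lemma 5.1 and the identity
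$$\langle z_1-z_2,y_1-y_2\rangle=-\langle z_1,y_2-y_1\rangle-\langle z_2,y_1-y_2\rangle$$
give (3.2) for $q(z,y)=\langle z,y\rangle$.

Suppose that the assertion of this step fails on an uncountable set $Z$. Theorem 3.3 gives an analytic solution $(\bar z,\bar y)$ on a large interval for which $\langle z-\bar z,\tilde y-\bar y\rangle$ is constant. Both monotone terms in the identity are then constant. By Lemma 5.1, $z$ is adjoint to $\bar y$ on that interval. This contradicts the choice of $Z$.

*Step 3: replacement of $z$.* Let $\bar y$ be an analytic arc from Step 2, restricted to a compact interval. By (A1) and (5.2), the cones $K_G^*(\bar y(t),\dot{\bar y}(t))$ form a definable family of polyhedral cones.

Their dual cones have definable finite generating sets: take a basis of the lineality space with both signs, and the unit extreme vectors of the part orthogonal to that space. By cell decomposition, these generators are analytic outside finitely many times. Moreover, $(p,0)\in K_G^*$ is equivalent to $p\in K_X^*$, because $G$ projects onto $X$. Thus, near all but countably many times, the condition of being adjoint to $\bar y$ is a system of the form (4.1), and $z$ solves it.

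Let $J$ be a compact interval in such a neighbourhood whose ends are continuity points of $z$. Let $z_J$ be any solution of this system on $J$ with the same end values as $z$. By Lemma 5.1, $\langle z_J,\tilde y-\bar y\rangle$ is nondecreasing. Its end values are those of the constant function $\langle z,\tilde y-\bar y\rangle$. It is therefore constant, and $z_J$ is adjoint to $\tilde y$.

Substituting $z_J$ into $z$ thus gives an element of $\mathcal A$. In particular, these solutions form a bounded set in BV, and by Theorem 4.5 one of them is piecewise analytic. Lemma 2.1 now yields a piecewise analytic element $(z_1,z_2)$ of $\mathcal A$.

Let $\Sigma$ consist of its exceptional set together with $a$ and $b$. Outside $\Sigma$, put
$$x^*=-z_2,\qquad v^*=z_1+\dot z_2.$$
These functions are analytic there. Conditions (i) and (iii) follow from (5.1) and (5.2). The condition on the singular part gives (iv), and at $t=b$ it gives (ii) by the choice of $c$. □

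The next example shows that "countable" cannot be replaced by "finite". In particular, the conditions of [4] are not necessary under (A1)–(A4).

**Example 5.3** Wang et al. [24, Theorem 4] solve the problem of minimizing $\int_0^\infty\eta\,dt$ subject to $\eta\ge0$, $|\eta'''|\le1$ and $(\eta,\eta',\eta'')(0)=(0,0,1)$. Their optimal $\eta$ vanishes from a finite time $\tau$ on. Before that time, $\eta'''$ alternates between $-1$ and $1$ at a sequence of times increasing to $\tau$.

Choose $a\in(0,\tau)$ with $\eta(a)>0$, and $b>\tau$. With $n=3$, minimize $x_3'(b)$ subject to
$$x_1''=x_2',\qquad|x_2''|\le1,\qquad x_3''=x_1,\qquad x_1\ge0,$$
with $\alpha_0=(\eta(a),0,0)$, $\beta_0=(\eta'(a),\eta''(a),0)$ and a free right end. Assumptions (A1)–(A4) hold, and the control $x_2''=1$ gives the strictly feasible arc if $a$ precedes the first switching.

The arc with $x_1=\eta$ is optimal. To see this, take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[a,\tau]$ and to $0$ near $b$. For any competitor $x_1$ and small $\varepsilon>0$, the function $\eta+\varepsilon\chi(x_1-\eta)$, continued by $\eta$, is feasible for the problem of [24]. Hence $\int_a^bx_1\ge\int_a^b\chi x_1\ge\int_a^b\eta$.

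Conditions (i)–(iv) give $x_3^*=-1$, $x_2^{*\prime}=-x_1^*$, and $x_1^{*\prime\prime}=-1$ a.e. on $\{\eta>0\}$. They also give $\eta'''=\operatorname{sign}x_2^*$ a.e. where $x_2^*\ne0$. The function $\eta$ has only countably many zeros in $(a,\tau)$. If $z$ had finitely many jumps, $x_2^*$ would be a polynomial with third derivative $1$ just before $\tau$. It would have constant sign near $\tau$, contrary to the alternation of $\eta'''$.

The last example shows that analyticity in (A3) cannot be weakened to class $C^3$.

**Example 5.4** Let $c$ be a continuous nondecreasing singular function, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define $h$ by $h'''=c$, $h(0)=h'(0)=0$ and $h''(0)=1$. Let $\psi\ge0$ be smooth, vanish exactly on $[1,2]$, and satisfy $|\psi''|\le1$. Then $h-\psi$ is convex and of class $C^3$.

On $[0,3]$, take
$$F\equiv\{v\in\mathbb R^3:v_1=0,\ v_2^2/2\le v_3\le5\},\qquad M=\{x:x_2\ge(h-\psi)(x_1)\}.$$
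Let $N=\mathbb R^3$, $Q=\mathbb R^6$, $\alpha_0=0$, $\beta_0=(1,0,0)$ and $\varphi(x,u)=u_3-h''(3)u_2+x_2$. Every feasible arc has $x_1=t$. The choice $x_2=h+\varepsilon t^2$ with small $\varepsilon>0$ is strictly feasible, so all assumptions hold except analyticity of the constraint.

Let $\tilde x_2=h$ and $\tilde x_3''=(h'')^2/2$. For a competitor, put $\delta=x_2-h$, so that $\delta\ge0$ on $[1,2]$. Its excess cost is at least
$$\int_0^3h''\delta''\,dt-h''(3)\delta'(3)+\delta(3)=\int_1^2\delta\,dc\ge0.$$
Thus $\tilde x$ is optimal. Conditions (i)–(iv) would force $x_3^*=-1$ and $x_2^*=h''$, hence $x_2^{*\prime}=c$. This function is not locally absolutely continuous outside any closed countable set, so no adjoint functions as in Theorem 5.2 exist.

**Remark 5.5** Polyhedrality of the normal cones in (A1) is used only in Step 3. It excludes, for instance, a graph containing the vertex of a circular cone. We have not determined whether this assumption can be removed.
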